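# A Short Proof of Sample-Path Optimality and Variance Minimization for Uniformly $W$-Geometrically Ergodic Markov Control Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorems of Hernández-Lerma, Vega-Amaya and Carrasco on average cost Markov control processes with *Borel* spaces and possibly *unbounded costs*. The hypotheses are theirs: continuity and compactness in the action, a drift condition for a weight $W$, $W$-geometric ergodicity uniformly over stationary policies, and a squared cost bounded by a multiple of $W$. We prove that: (i) the average cost optimality equation has a solution; (ii) *sample path* optimal stationary policies exist, and are precisely those that minimize the *expected* average cost; and (iii) one of them has the least limiting *average variance*. The main simplification is in (i), on which the rest depends. After an explicit correction, the discounted value is a minimum of power series with nonnegative coefficients, so it converges monotonically as the discount factor tends to one.

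**Key words.** Markov control processes, average cost optimality equation, vanishing discount, sample-path average cost, average variance.

**AMS subject classification.** 93E20, 90C40.

## 1 Introduction

Sample-path optimality and variance minimization for Markov control processes (MCPs) go back to Mandl [13, 14], who treated *finite* models by a martingale method. Later work includes Cavazos-Cadena and Fernández-Gaucherand [3] on sample paths in *countable* models, and Kurano [12] on the variance in Borel models with *bounded costs*. For *Borel* spaces and *unbounded costs*, Hernández-Lerma, Vega-Amaya and Carrasco solved both problems under uniform $W$-geometric ergodicity. Their results are stated in [8] and proved in [9]; see also [6, Chapter 11], and Zhu and Guo [18] for a variant.

Much of the work behind these results lies in solving the average cost optimality equation, which is needed twice and which [8] takes from [7]. The usual vanishing discount argument passes to a subsequence and takes lower or upper limits, so it produces optimality *inequalities* [5, 6, 17]. A second argument, involving Poisson equations and an irreducibility measure common to all stationary policies, then gives the equation [6, Chapter 10], [7]. Vega-Amaya's fixed point method [16] is more direct, but, like [4], it requires a one-step minorization that the hypotheses of [8] do not imply (see Remark 6.2).

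Here we prove both main theorems of [8], together with the optimality equation, under the hypotheses of [8]. Two observations shorten the argument. First, suitably corrected discounted values are *monotone* in the discount factor, so a single limit gives the equation itself. Second, under an optimal stationary policy the total discrepancy from the optimality equation is square integrable. This gives both the sample-path cost and the variance of every such policy, canonical or not. Apart from textbook analysis and probability, the proofs use only a measurable selection theorem.

## 2 Average cost criteria

Let $(\mathbf X,\mathbf A,\{A(x)\},Q,C)$ be a Markov control model. The state space $\mathbf X$ and the action space $\mathbf A$ are Borel spaces, the action sets $A(x)$ are nonempty, and $\mathbf K:=\{(x,a):a\in A(x)\}$ is a Borel set. The transition law $Q$ is a stochastic kernel on $\mathbf X$ given $\mathbf K$, and the cost $C:\mathbf K\to\mathbf R$ is measurable. Measurability always means Borel measurability.

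We write $\Pi$ for the set of all policies, possibly randomized and history dependent. The set $\mathbf F$ of stationary policies consists of the measurable maps $f$ with $f(x)\in A(x)$ for all $x$. The law of the process $\{(x_t,a_t)\}$ under $\pi$ with $x_0=x$ is $P_x^\pi$. For functions $u$ on $\mathbf X$ and $c$ on $\mathbf K$, and a measure $\mu$, put
$$Qu(x,a):=\int u(y)Q(dy|x,a),\qquad c_f(x):=c(x,f(x)),\qquad \mu(u):=\int u\,d\mu .$$
The kernel $Q_f(\cdot|x):=Q(\cdot|x,f(x))$ and its powers act on functions in the same way.

Let $S_n:=\sum_{t=0}^{n-1}C(x_t,a_t)$. The *sample path average cost* (SPAC), the *expected average cost* (EAC) and the limiting *average variance* are, respectively,
$$J^0(\pi,x):=\limsup_{n\to\infty}\frac{S_n}{n},\qquad J(\pi,x):=\limsup_{n\to\infty}\frac{E_x^\pi S_n}{n},\qquad V(f,x):=\limsup_{n\to\infty}\frac{\operatorname{Var}_x^f S_n}{n}. \tag{1}$$

**Definition 2.1.** We call $\pi^*$ *SPAC-optimal* if there is a constant $\widehat\rho$ such that, for all $x\in\mathbf X$ and $\pi\in\Pi$,
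$$J^0(\pi^*,x)=\widehat\rho\quad P_x^{\pi^*}\text{-a.s.},\qquad J^0(\pi,x)\ge\widehat\rho\quad P_x^{\pi}\text{-a.s.}$$

**Definition 2.2.** (a) We call $\pi^*$ *EAC-optimal* if $J(\pi^*,x)=J^*(x):=\inf_{\pi\in\Pi}J(\pi,x)$ for all $x$. The stationary EAC-optimal policies form the set $\mathbf F_{eac}$.

(b) A constant $\rho_*$, a measurable function $h_*$ and a policy $f_*\in\mathbf F$ form a *canonical triplet* if, for all $x$,
$$\rho_*+h_*(x)=\min_{a\in A(x)}\,[C(x,a)+Qh_*(x,a)] \tag{2}$$
and
$$\rho_*+h_*(x)=C_{f_*}(x)+Q_{f_*}h_*(x). \tag{3}$$
The policy $f_*$ is then called *canonical*.

## 3 Main results

The assumptions below are those of [8], with the same numbers. The first concerns continuity, compactness and growth.

**Assumption 3.1.** There are a measurable function $W\ge1$ on $\mathbf X$ and a constant $r_1$ such that, for every $x$:

(a) $A(x)$ is compact;

(b) $C(x,\cdot)$ is lower semicontinuous (l.s.c.);

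(c) $Qu(x,\cdot)$ is continuous whenever $u$ is bounded and measurable;

(d) $|C(x,\cdot)|\le r_1W(x)$, and $QW(x,\cdot)$ is continuous.

Let $B_W(\mathbf X)$ be the Banach space of measurable functions $u$ with $\|u\|_W:=\sup_x|u(x)|/W(x)<\infty$. The next two assumptions concern stability.

**Assumption 3.2.** For every $f\in\mathbf F$:

(a) $Q_fW\le B_fW+b_f\mathbf I_{K_f}$ for some positive constants $B_f<1$ and $b_f$ and some petite set $K_f$;

(b) $Q_f$ is aperiodic and $\varphi$-irreducible for a $\sigma$-finite measure $\varphi$.

**Remark 3.3.** By [15, Theorem 16.0.1], each $Q_f$ then has a unique invariant probability measure $\mu_f$, with $\mu_f(W)<\infty$, and satisfies (4) below with constants depending on $f$. This fact serves only to introduce the next assumption.

**Assumption 3.4.** There are constants $M<\infty$ and $0<\gamma<1$ such that
$$|Q_f^nu(x)-\mu_f(u)|\le\|u\|_W\,M\gamma^nW(x) \tag{4}$$
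for all $f\in\mathbf F$, $u\in B_W(\mathbf X)$, $x\in\mathbf X$ and $n\ge0$.

The first theorem is quoted in [8, Remark 3.5]. We prove it in §4.

**Theorem 3.5.** Under Assumptions 3.1, 3.2 and 3.4, the model has a canonical triplet $(\rho_*,h_*,f_*)$ with $h_*\in B_W(\mathbf X)$. Every such triplet satisfies $J(f_*,x)=J^*(x)=\rho_*$ for all $x$.

The other two theorems need a stronger growth condition. In both, $(\rho_*,h_*,f_*)$ is *any* canonical triplet with $h_*\in B_W(\mathbf X)$.

**Assumption 3.6.** For some constant $r_2$, we have $C^2(x,a)\le r_2W(x)$ on $\mathbf K$.

**Theorem 3.7.** ([8, 9]) Let Assumptions 3.1, 3.2, 3.4 and 3.6 hold.

(a) For all $\pi\in\Pi$ and $x\in\mathbf X$,
$$J^0(\pi,x)\ge\liminf_{n\to\infty}S_n/n\ge\rho_*\quad P_x^\pi\text{-a.s.} \tag{5}$$

(b) The SPAC-optimal stationary policies are exactly the members of $\mathbf F_{eac}$. In particular, $f_*$ is SPAC-optimal, and $\widehat\rho=\rho_*$.

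For the variance result, let $A^*(x)$ be the set of minimizers in (2), and define
$$\Phi(x,a):=Q(h_*^2)(x,a)-[Qh_*(x,a)]^2. \tag{6}$$

**Theorem 3.8.** ([8, 9]) Let Assumptions 3.1, 3.2, 3.4 and 3.6 hold. There are a constant $\sigma_*^2\ge0$, a function $V^*\in B_W(\mathbf X)$ and a canonical policy $\widehat f\in\mathbf F_{eac}$ such that, for all $x$,
$$\sigma_*^2+V^*(x)=\min_{a\in A^*(x)}[\Phi(x,a)+QV^*(x,a)]=\Phi_{\widehat f}(x)+Q_{\widehat f}V^*(x) \tag{7}$$
and
$$V(\widehat f,x)=\mu_{\widehat f}(\Phi_{\widehat f})=\sigma_*^2\le V(f,x)\qquad\forall f\in\mathbf F_{eac}. \tag{8}$$

## 4 Proof of Theorem 3.5

We use the following case of [2, Corollary 1].

**Selection theorem.** Suppose that the Borel set $\mathbf K$ has nonempty compact sections $A(x)$, and that $c:\mathbf K\to\mathbf R$ is measurable and l.s.c. in $a$. Then some $f\in\mathbf F$ satisfies $c_f(x)=\min_{a\in A(x)}c(x,a)$ for all $x$. In particular, the minimum is measurable in $x$.

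**Lemma 4.1.** Let Assumptions 3.1 and 3.2(a) hold.

(a) $Qu(x,\cdot)$ is continuous for all $u\in B_W(\mathbf X)$ and $x\in\mathbf X$.

(b) There are positive constants $\beta<1$ and $b$ such that
$$QW(x,a)\le\beta W(x)+b\qquad\forall(x,a)\in\mathbf K. \tag{9}$$
Consequently,
$$E_x^\pi W(x_n)\le W(x)+b/(1-\beta)\qquad\forall\pi,\ x,\ n. \tag{10}$$

*Proof.* (a) If $g\ge0$ is measurable, then $Qg=\sup_mQ(g\wedge m)$ is l.s.c. in $a$. Take $g=\|u\|_WW\pm u$ and subtract $\|u\|_WQW$, which is continuous in $a$. This shows that both $Qu$ and $-Qu$ are l.s.c. in $a$.

(b) Select $f\in\mathbf F$ that maximizes $QW(x,\cdot)$ for every $x$. Assumption 3.2(a) for this $f$ gives (9), and iteration gives (10). ∎

We now prove the theorem. Put $\rho_f:=\mu_f(C_f)$ and $k:=r_1M$. By (4),
$$|Q_f^nC_f(x)-\rho_f|\le k\gamma^nW(x). \tag{11}$$
Taking $n=0$ at a fixed state shows that $\rho:=\inf_{f\in\mathbf F}\rho_f$ is finite. By Lemma 4.1 and the selection theorem, the operator
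$$Tu(x):=\min_{a\in A(x)}[C(x,a)-\rho+Qu(x,a)]$$
maps $B_W(\mathbf X)$ into itself, and the minimum is attained by a stationary policy. Thus a fixed point of $T$ yields a canonical triplet.

*Step 1: the discounted equation.* Fix $0<\alpha<1$, and choose $s>0$ with $\alpha(1+b/s)<1$. By (9), $Q(W+s)\le(1+b/s)(W+s)$. Hence $u\mapsto T(\alpha u)$ is a contraction in the equivalent norm $\|\cdot\|_{W+s}$, and there is $v_\alpha\in B_W(\mathbf X)$ with
$$v_\alpha=T(\alpha v_\alpha). \tag{12}$$
So $v_\alpha\le C_f-\rho+\alpha Q_fv_\alpha$ for every $f\in\mathbf F$, with equality for some $f$. Iterating, and noting that $\alpha^nQ_f^nv_\alpha(x)\to0$ by (10), we get
$$v_\alpha(x)=\min_{f\in\mathbf F}\sum_{n=0}^\infty\alpha^n\,[Q_f^nC_f(x)-\rho]. \tag{13}$$

*Step 2: monotonicity.* Add the error bound from (11) to each coefficient in (13):
$$g_\alpha(x):=v_\alpha(x)+\frac{kW(x)}{1-\alpha\gamma}=\min_{f\in\mathbf F}\sum_{n=0}^\infty\alpha^n\,\big[Q_f^nC_f(x)-\rho+k\gamma^nW(x)\big]. \tag{14}$$
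By (11) and $\rho_f\ge\rho$, the bracket lies between $0$ and $\rho_f-\rho+2k\gamma^nW(x)$. Each series is therefore nondecreasing in $\alpha$, and so is their minimum. Moreover,
$$0\le g_\alpha\le\inf_{f\in\mathbf F}\frac{\rho_f-\rho}{1-\alpha}+\frac{2kW}{1-\gamma}=\frac{2kW}{1-\gamma}.$$
Thus, as $\alpha\uparrow1$, $g_\alpha$ increases to some $g\in B_W(\mathbf X)$, and $v_\alpha$ converges pointwise to $h:=g-kW/(1-\gamma)$.

*Step 3: the limit.* Fix $x$. By monotone convergence, $Qg_\alpha(x,\cdot)\uparrow Qg(x,\cdot)$. All these functions are continuous on the compact set $A(x)$, so the convergence is uniform by Dini's theorem. Since $QW(x,\cdot)$ is bounded, it follows that $\alpha Qv_\alpha(x,\cdot)\to Qh(x,\cdot)$ uniformly. The minima in (12) therefore converge, and $h=Th$. This proves existence.

*Step 4: optimality.* Let $(\rho_*,h_*,f_*)$ be any canonical triplet with $h_*\in B_W(\mathbf X)$. Following Mandl [14], introduce the *discrepancy*
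$$D(x,a):=C(x,a)+Qh_*(x,a)-h_*(x)-\rho_*\ge0,$$
and put
$$\xi_t:=h_*(x_{t+1})-Qh_*(x_t,a_t),\qquad Y_n:=\sum_{t=0}^{n-1}\xi_t,\qquad Z_n:=\sum_{t=0}^{n-1}D(x_t,a_t).$$
Summing the definition of $D$ along a trajectory gives
$$S_n-n\rho_*=Y_n+Z_n+h_*(x_0)-h_*(x_n). \tag{15}$$
Under any $P_x^\pi$, all terms are integrable and $E_x^\pi h_*(x_n)$ is bounded in $n$, by (10). Also, $Y_n$ is a mean-zero martingale for $\mathcal F_n:=\sigma(x_0,a_0,\dots,x_n,a_n)$. Taking expectations gives $J(\pi,x)\ge\rho_*$. Equality holds for $f_*$ because $D_{f_*}=0$. ∎

**Remark 4.2.** By (11), $J(f,x)=\rho_f$ for every $f\in\mathbf F$. By invariance of $\mu_f$, we have $\mu_f(D_f)=\rho_f-\rho_*$. Hence
$$f\in\mathbf F_{eac}\iff\rho_f=\rho_*\iff D_f=0\quad\mu_f\text{-a.e.} \tag{16}$$

## 5 Proofs of Theorems 3.7 and 3.8

All four assumptions are in force in this section. Both theorems follow from (15) and the next lemma.

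**Lemma 5.1.** (a) There is a constant $L$ such that $h_*^2(x)$, $\Phi(x,a)$ and $D^2(x,a)$ all lie in $[0,LW(x)]$ for every $(x,a)\in\mathbf K$.

(b) If $f\in\mathbf F_{eac}$, then $Z_\infty:=\lim_nZ_n$ belongs to $L^2(P_x^f)$ for every $x$.

*Proof.* (a) Let $\nu:=Q_{f_*}^n(\cdot|x)-\mu_{f_*}$. Applying (4) with $u=\pm W$ on the two sets of a Hahn decomposition of $\nu$ gives $|\nu|(W)\le M\gamma^nW(x)$. Since $\rho_{f_*}=\rho_*$, the Cauchy–Schwarz inequality yields
$$|Q_{f_*}^nC_{f_*}(x)-\rho_*|^2=|\nu(C_{f_*})|^2\le|\nu|(\mathbf X)\,|\nu|(C_{f_*}^2)\le2r_2M\gamma^nW(x).$$
Iterating (3) and using $Q_{f_*}^nh_*(x)\to\mu_{f_*}(h_*)$, we obtain
$$|h_*(x)-\mu_{f_*}(h_*)|\le\sum_{n=0}^\infty|Q_{f_*}^nC_{f_*}(x)-\rho_*|\le\frac{\sqrt{2r_2MW(x)}}{1-\sqrt\gamma}.$$
Thus $h_*^2$ is bounded by a multiple of $W$. By (9), so are both sides of Jensen's inequality $(Qh_*)^2\le Q(h_*^2)$. The bounds on $\Phi$ and $D^2$ now follow from their definitions and Assumption 3.6.

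(b) By (16), $\mu_f(D_f^2)=0$. So (4) gives $E_x^fD_f^2(x_t)\le LM\gamma^tW(x)$, and the terms of the series $Z_\infty$ have summable $L^2$ norms. ∎

Note that $E_x^\pi[\xi_t^2\mid\mathcal F_t]=\Phi(x_t,a_t)$. Hence Lemma 5.1(a), Assumption 3.6 and (10) give
$$\sup_t\,E_x^\pi\big[\xi_t^2+h_*^2(x_t)+C^2(x_t,a_t)\big]<\infty\qquad\forall\pi,\ x. \tag{17}$$

**Proof of Theorem 3.7.** (a) By (17), the martingale $\sum_{t<n}\xi_t/(t+1)$ is bounded in $L^2$, so it converges a.s. Kronecker's lemma gives $Y_n/n\to0$ a.s. Also, $\sum_{n\ge1}h_*^2(x_n)/n^2$ has finite expectation, so $h_*(x_n)/n\to0$ a.s. Therefore (15) yields
$$(S_n-Z_n)/n\to\rho_*\quad P_x^\pi\text{-a.s.} \tag{18}$$
Since $Z_n\ge0$, this proves (5).

(b) If $f\in\mathbf F_{eac}$, then (18) and Lemma 5.1(b) give $S_n/n\to\rho_*$ $P_x^f$-a.s. for all $x$. By (a), $f$ is SPAC-optimal with constant $\rho_*$. This applies in particular to $f_*$.

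Conversely, let $f\in\mathbf F$ be SPAC-optimal with constant $\widehat\rho$. Comparison with $f_*$ gives $\widehat\rho\le\rho_*$, so (5) forces $S_n/n\to\rho_*=\widehat\rho$ $P_x^f$-a.s. By (17), the sequence $S_n/n$ is bounded in $L^2$, hence uniformly integrable. Thus $J(f,x)=\rho_*$ for all $x$. ∎

**Proof of Theorem 3.8.** Let $f\in\mathbf F_{eac}$. By (15), (17) and Lemma 5.1(b), the sequence $S_n-n\rho_*-Y_n$ is bounded in $L^2(P_x^f)$. The standard deviations of $S_n$ and $Y_n$ therefore differ by a bounded amount. By orthogonality of the $\xi_t$ and by (4),
$$\frac1n\operatorname{Var}_x^fY_n=\frac1n\sum_{t=0}^{n-1}Q_f^t\Phi_f(x)\to\mu_f(\Phi_f).$$
Consequently,
$$V(f,x)=\mu_f(\Phi_f)\qquad\forall f\in\mathbf F_{eac},\ x\in\mathbf X. \tag{19}$$

Now consider the model $(\mathbf X,\mathbf A,\{A^*(x)\},Q,\Phi)$. Its state-action set $\{D=0\}$ is Borel. Each $A^*(x)$ contains $f_*(x)$, and is compact because $D(x,\cdot)$ is nonnegative and l.s.c. The cost $\Phi$ is bounded by $LW$, and is continuous in $a$ by Lemma 4.1(a) applied to $h_*$ and $h_*^2$. The stationary policies of this model belong to $\mathbf F$. So the model satisfies Assumptions 3.1, 3.2 and 3.4.

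Theorem 3.5 now supplies a real constant $\sigma_*^2$, a function $V^*\in B_W(\mathbf X)$ and a policy $\widehat f$ satisfying (7), with $\widehat f(x)\in A^*(x)$ for all $x$. Thus $(\rho_*,h_*,\widehat f)$ is a canonical triplet of the original model, and $\widehat f\in\mathbf F_{eac}$.

Finally, let $f\in\mathbf F_{eac}$. By (16), $f(x)\in A^*(x)$ for $\mu_f$-almost every $x$. Hence (7) gives
$$\sigma_*^2+V^*\le\Phi_f+Q_fV^*\quad\mu_f\text{-a.e.},$$
with equality when $f=\widehat f$. Integrating against the invariant measure $\mu_f$ gives $\sigma_*^2\le\mu_f(\Phi_f)$ and $\sigma_*^2=\mu_{\widehat f}(\Phi_{\widehat f})\ge0$. Together with (19), this proves (8). ∎

## 6 Additional comments

We close with the origin of the ideas and the role of the hypotheses.

**Remark 6.1.** The decomposition (15), its use with the martingale strong law, and the reduction of variance minimization to a second average cost problem are due to Mandl [13, 14]. Their use in the present setting, including a bound of order $\sqrt W$ on $h_*$, is due to [9]. Step 1 of §4 is standard discounted dynamic programming; compare [6, Chapter 8]. Centering the discounted value at $\rho/(1-\alpha)$ goes back to Blackwell [1] for finite models, and underlies the discount-sensitive criteria studied on Borel spaces in [10, 11].

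We know of no earlier use of the monotone correction (14). It replaces the choice of a subsequence, the optimality inequality, and the whole passage from that inequality to the equation. It also shows that the centered discounted values $v_\alpha$ converge pointwise as $\alpha\uparrow1$.

There are two further savings in §5. The Cauchy–Schwarz inequality replaces a second ergodic theorem for the weight $\sqrt W$. Lemma 5.1(b) lets the single function $h_*$ serve every optimal stationary policy, so there is no need to solve that policy's own Poisson equation, to replace it by a canonical policy, or to invoke limit theorems for Harris chains. (Our account of the arguments in [6, 7, 9] relies on [8, 17] and on recollection, not on a line-by-line comparison. No proof above depends on it.)

**Remark 6.2.** The only stability properties used are (4), with its invariant measures $\mu_f$, and (9). In particular, the common irreducibility measure listed as condition II in [8, Remark 4.1] plays no role.

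Nor is there any use of a one-step minorization $Q_f(\cdot|x)\ge l_f(x)\nu(\cdot)$ with $\nu(l_f)>0$, as in [4, 16]. Such a condition does not follow from the assumptions of §3. For example, take the uncontrolled chain on three points that jumps to each of the other two with probability $1/2$. It satisfies all the assumptions with $W\equiv1$, whereas the minorization would force $Q(\{x\}|x)>0$ at some state $x$.
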